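# Probabilistic Hill-Climbing with the Fewest Possible Calls

Claude

*Autonomous unpublished manuscript*

**Abstract:** A learner that hill-climbs on an unknown expected utility pays for the samples it draws and for the calls it makes, where a call runs one performance element on one sample. We determine the worst-case expected number of calls up to a constant factor. Suppose scores have range λ, each element has at most d neighbors, and no ascent gains more than kε. Then following a strictly improving path to an ε-local optimum, with confidence 1−δ, takes Θ((λ/ε)²[kd + k ln(k/δ) + d ln(1/δ)]) calls. The lower bound covers algorithms that look ahead and reuse samples freely. Our algorithm meets it without knowing k, and draws only (λ/ε)² polylog(dk/δ) samples over the whole climb.

## 1 Introduction

Learning systems often improve a classifier or a problem solver by trying small modifications and keeping those that help. Whether a modification helps depends on an unknown distribution of problems, so it must be tested on examples. Cohen, Greiner and Schuurmans [CGS94] gave this procedure a guarantee; see also [Gre96]. With probability 1−δ, every step of their PALO algorithm is a true improvement, and any element it returns is an ε-local optimum.

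That guarantee has two costs. PALO draws new *samples* at every stage, and it *calls* every neighbor on every one of them. A call may mean running a planner or a theorem prover, and [CGS94, Note 5] already discusses how to make fewer of them.

The two costs have been attacked separately. Best-arm identification, such as median elimination [EMM06], saves calls within a stage; [NSA+20] uses best-arm methods inside a local search. Adaptive data analysis saves samples by reusing them across stages [DFH+15, BH15, BNS+16, Har17]. The strongest such result we know is that of Gribelyuk et al. [GLL+26, Theorem 1.2]. It estimates K adaptively chosen means to accuracy a from (√K/a + 1/a²) polylog(K/(aδ)) samples, evaluating each function on its whole pool. Subsampling reduces the work per function [FRR20], but with a pool of order √K/a².

The table gives the costs of a climb of about k stages, in units of (λ/ε)².

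| Method | Calls | Samples |
|---|---|---|
| PALO | kd ln(dk/δ) | k ln(dk/δ) |
| Median elimination at each stage | kd ln(k/δ) | at least k |
| [GLL+26], with K = dk | kd times its samples | (1 + (ε/λ)√(dk)) polylog |
| **Theorem 1** | **kd + k ln(k/δ) + d ln(1/δ)** | **ln(dk/δ) ln⁹k** |

Theorem 2 shows that each of our three terms for calls is necessary. Thus an algorithm can make the fewest calls possible, up to a constant, while using only polylogarithmically more samples than one comparison needs.

Section 2 fixes the model. Section 3 presents the algorithm, states both theorems, and discusses extensions and limitations. The proofs are in the appendices.

## 2 Framework

We use the model of [CGS94]. There is a possibly infinite set of performance elements and a countable set of queries. *Samples* are independent queries from an unknown distribution. Element PE earns a score c(PE,q) on query q, and all scores lie in a known interval of length λ. The utility of PE is C[PE] = E c(PE,q).

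A set of transformations gives each element at most d *neighbors*. We pad each list to length exactly d with the element itself, and write it as τ₁(PE), …, τ_d(PE). The *gain functions* at PE are

$$f_s(q)=c(\tau_s(\mathrm{PE}),q)-c(\mathrm{PE},q),\qquad s=1,\dots,d.$$

PE is an *ε-local optimum* if E f_s ≤ ε for every s.

A *chain* is a sequence of elements, each a neighbor of the one before. An *ascent* is a chain along which C strictly increases. Let G ≤ λ be the supremum of the total gains of all ascents, and put

$$k=2+G/\epsilon .$$

A *call* is one evaluation of c(PE,q), so evaluating a gain function takes two calls. Like PALO, the algorithms we consider learn about their samples only through calls.

## 3 The THRIFT Algorithm

Subsection 3.1 describes the algorithm and states its guarantee with the matching lower bound. Subsection 3.2 adds some remarks.

### 3.1 THRIFT's Behavior and Code

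In the code and proofs we rescale scores to [0,1], and rescale ε accordingly. Let α = ε/16, and let R_max be the least power of two that is at least 100/α.

THRIFT uses two subroutines. BEST(a,β) selects a nearly largest mean from a list and estimates it, with accuracy a and failure probability β (Lemma 1). On a list of length one it simply estimates the mean. PROPOSE(PE,R) suggests a chain of at most R steps starting at PE.

---

**Algorithm THRIFT(PE₁, ε, δ)**

Set PE ← PE₁. For epochs r = 1, 2, …, with R = min(2^r, R_max) and δ_r = δ/2^{r+1}:

1. Obtain a chain from PROPOSE(PE, R).
2. Draw one batch of ⌈2α⁻² ln(2R/δ_r)⌉ fresh samples. Consider the steps of the chain in order. If a step has average gain at least 2α on the batch, **climb** that step, updating PE. Otherwise begin the next epoch.
3. Run BEST(α, 8⁻ʳ) on the gain functions at PE, with fresh samples. If its estimate exceeds 13α, begin the next epoch.
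4. Run BEST(α, δ_r) in the same way. If its estimate is at most 15α, **return** PE.

*Figure 1: Code for THRIFT*

---

**Theorem 1** *Let 0 < ε ≤ λ and 0 < δ ≤ 1/4. THRIFT terminates with probability 1, having climbed a chain PE₁, …, PE_m. With probability at least 1−δ,*

1. *C[PE_{j+1}] ≥ C[PE_j] + ε/16 for every j < m; and*
2. *PE_m is an ε-local optimum.*

*The expected number of calls is*

$$O\!\left(\frac{\lambda^2}{\epsilon^2}\Big[\,kd+k\ln\frac k\delta+d\ln\frac1\delta\,\Big]\right),\tag{1}$$

*and the expected total number of samples is O((λ/ε)² ln(dk/δ) ln⁹k).*

**Theorem 2** *Let d ≥ 3, δ ≤ 1/8, ε ≤ λ/200 and 2ε ≤ G ≤ λ, and put k = 2 + G/ε. Consider any algorithm that returns an ε-local optimum with probability at least 1−δ on every instance. It may know the whole neighborhood graph, and may call any element on any sample it has drawn.*

1. *On some instance whose ascents gain at most G, it makes Ω((λ/ε)²[kd + d ln(1/δ)]) expected calls.*
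2. *If success also requires reporting an ascent from PE₁ to the returned element, then on some such instance its expected number of calls is at least a constant times the expression in (1).*

Steps 2 and 4 ensure correctness whatever PROPOSE does. Keeping a holdout batch until it first rejects is a device from [DFH+15]. The difficulty is to propose a whole correct chain cheaply from one small pool of samples.

We borrow the organization of the pool from [GLL+26]. It is split into levels, each a reweighted block of samples. When adjacent levels disagree, both are adjusted, the upper one by less, and a shared potential shows that adjustments become rarer toward the top. Comparing all levels on all gain functions would exceed (1). PROPOSE avoids this in three ways:

- It compares the levels on all neighbors only in rare random *audits*.
- It checks a candidate move at each intermediate level with a sequential *screen* that has constant error probability. A missed error may be caught higher up, which uses up more valuable data. The probability of rising u extra levels is at most 4⁻ᵘ, while the cost grows only as 2ᵘ.
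- It uses larger adjustments at the lowest levels, so that few calls are spent updating weights.

For a power of two R with 2 ≤ R ≤ R_max, define

$$L=\log_2R+9,\qquad \gamma=\frac{\alpha}{400},\qquad \kappa=\frac\gamma L,\qquad \beta=\frac1{100LR},$$

$$\ell=\ln(4dLR),\qquad n=\left\lceil \frac{1028\,\ell L^7}{\gamma^2}\right\rceil,$$

$$\eta_i=\gamma\max\{2^{-i/2},1/L\},\qquad \theta_j=4\alpha-5\sum_{1\le i<j}\eta_i .$$

Let b_j = 4 for j < L, and b_L = 2L.

Level j ∈ {1,…,L} has a block S_j of n fresh samples and a function H_j on queries, initially zero. Only the values of H_j on S_j are stored. The level's estimate of E f is

$$e_j(f)=\frac1n\sum_{q\in S_j}f(q)\,\bigl(1+2H_j(q)\bigr).$$

A *probe* of e_j(f) evaluates one uniformly random term of this sum. Inside PROPOSE, BEST works from probes.

To *repair pair i with g* is to set

$$H_i\leftarrow H_i+\eta_i g,\qquad H_{i+1}\leftarrow H_{i+1}-\eta_i g/2 .$$

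Here g is a gain function or its negative, so a repair takes 4n calls.

---

**Procedure PROPOSE(PE, R)**

Draw the blocks, and draw t* uniformly from {1,…,R}. Perform t*−1 rounds and return the chain of moves made. Each round is independently an audit with probability L⁻⁴, and otherwise a search.

**Audit.** For i = 1, …, L−1 in order, run BEST(κ,β) on the 2d means e_{i+1}(g) − e_i(g), where g = ±f_s. At the first i whose estimate exceeds 4η_i, repair pair i with the selected g and end the round.

**Search.**

1. Select f by running BEST(α, 1/4) on e₁(f₁), …, e₁(f_d).
2. Estimate e₁(f) with BEST(α,β). If the estimate is below 8α, end the round.
3. For j = 2, …, L in order:
   - *Screen.* Sum independent probes of e_j(f), subtracting 5α from each. If the sum reaches b_j/α within ⌈L/κ²⌉ probes, level j is *cleared*; proceed to the next j.
   - Otherwise obtain an estimate ê_j of e_j(f) from BEST(κ,β). Call level j *low* if ê_j ≤ θ_j.
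   - If j is low, it *vetoes* the move. Obtain those of ê₂, …, ê_{j−1} not yet computed. Let i < j be the largest level that is not low, where level 1 never counts as low. Repair pair i with −f and end the round.
4. If no level vetoed, **move** to the neighbor corresponding to f.

If the number of calls reaches K₀R(d+L)/α², abort and return the chain with no steps. The absolute constant K₀ is fixed in Appendix A.2.

*Figure 2: Code for PROPOSE*

---

### 3.2 Notes and Extensions to THRIFT

**Note#1.** THRIFT is not given k. It also adapts to its starting point. If Steps 2 and 4 never err, every epoch begins at the end of an ascent from PE₁. Lemma 2 concerns only ascents from the element at which PROPOSE starts. So, conditional on this event of probability at least 1−δ, the cost bounds hold with G restricted to ascents from PE₁.

**Note#2.** In the worst case, k ≈ λ/ε, the middle term of (1) is exactly the price of making every step an improvement. To see this, replace Steps 1 and 2 of THRIFT by the following rounds, stopped at the start of a uniformly random one of R_max rounds. Each round selects a neighbor using BEST(α,1/4) on fresh samples. It moves there if the average gain on ⌈8/α²⌉ further samples is at least 8α.

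By Hoeffding's inequality, a move that loses x is taken with probability at most exp(−4(8+x/α)²). Every round therefore has expected gain at least −α/100. If some neighbor gains more than 12α, the expected gain exceeds 5α. The total gain is at most 1 ≤ αR_max/100, so such rounds make up an expected fraction of at most 1/250.

Each epoch thus ends the run with probability at least 1/2. This finds an ε-local optimum with O((λ/ε)² d[λ/ε + ln(1/δ)]) expected calls, matching Part 1 of Theorem 2. This variant does not reuse samples.

**Note#3.** One comparison already requires Ω((λ/ε)² ln(1/δ)) samples, so the sample bound is optimal up to logarithmic factors. We do not claim that those factors are necessary, and we have not optimized any constants.

## 4 Conclusion

**Applications:** THRIFT applies wherever PALO does, given a bound on the neighborhood size. Examples are reordering the clauses of a logic program and editing a classifier. Bound (1) is the relevant cost when running an element is expensive and scores cannot be predicted analytically.

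**Contributions:** We have determined, up to a constant, how many calls the guarantee of [CGS94] requires, as a joint function of accuracy, confidence, neighborhood size and available gain. The same algorithm reuses its samples almost perfectly, so this reuse costs only a constant factor in calls.

## A Proof of Theorem 1

### A.1 The subroutine BEST

This is median elimination [EMM06], stopped early and with observations shared among the candidates.

**Lemma 1** *Let X be a random vector in [−4,4]^d with means μ₁, …, μ_d and arbitrarily dependent coordinates. Let a ≤ 1 and β ≤ 1/4. There is a procedure that draws O(a⁻² ln(d/β)) independent copies of X, inspects O(da⁻² ln(1/β)) coordinates in all, and returns an index s and an estimate y. With probability at least 1−β, the three numbers y, μ_s and max μ are within a of one another.*

**Proof:** Let I ≥ 0 be the least integer with 2^I ln(1/β) ≥ ln d. For i = 1, …, I, put a_i = (3/4)^i a/24 and β_i = 2⁻ⁱβ/6. In phase i, estimate all surviving means on one new batch, large enough that each estimate errs by more than a_i with probability at most β_i. Keep the better half, rounded up.

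The best surviving mean falls by more than 2a_i only if its own estimate errs or all the retained estimates err. By Markov's inequality this has probability at most β_i + 2β_i. So the total fall is at most a/4, except with probability β/2.

Finally, estimate all survivors to within a/4, with total failure probability β/2, and return the largest estimate and its index. This gives the stated accuracy.

Phase i has batch size O(a⁻²(16/9)^i(i + ln(1/β))). It has O(d2⁻ⁱ) survivors, since 2^I ≤ 2d. The final batch has size O(a⁻²2^I ln(1/β)) and O(d2⁻ᴵ) survivors. Summing, and using 2^I ln(1/β) = O(ln(d/β)), gives both bounds. □

### A.2 The subroutine PROPOSE

**Lemma 2** *PROPOSE(PE,R) makes O(R(d+L)/α²) calls and draws O(L⁸ℓ/α²) samples. Suppose that every ascent from PE gains at most αR/100. Then, with probability at least 0.9, every step of the returned chain gains at least 3α, and its last element is a 12α-local optimum.*

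**Proof:** The two resource bounds hold by construction. We will use the following facts about the parameters:

$$L\ge10,\qquad 2^L=512R,\qquad \kappa\le\eta_i\le\gamma,\qquad 2^i\eta_i^2\ge\gamma^2,\qquad 5\sum_{i<L}\eta_i<\frac{\alpha}{20}.\tag{2}$$

A round changes each H_j by at most γ at any query, and R < 200/α. Hence |H_j| ≤ 1/2 throughout, and probes lie in [−2,2].

**Step 1: an idealized run.** Give every possible subroutine invocation in every round its own independent coins. In particular, in a search that reaches the screens, all of ê₂, …, ê_L are defined whether or not they are computed. Given the blocks, the past and f, they are independent of the screens.

We analyze a run that performs all R rounds and never aborts. In this run, whenever an invocation of BEST with failure parameter β violates Lemma 1, its output is replaced by an exact maximizer and its exact mean. The replacement depends only on the levels that the invocation probes. There are at most LR such invocations, so with probability at least 0.99 no replacement occurs. Until Step 7, all statements concern this idealized run.

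Every repair of pair i with g satisfies

$$e_{i+1}(g)-e_i(g)\ge3\eta_i .\tag{3}$$

In an audit, the left side exceeds 4η_i − κ. In a veto, level i+1 is low, so e_{i+1}(f) ≤ θ_{i+1} + κ. Also e_i(f) ≥ θ_i − κ: for i > 1 because level i is not low, and for i = 1 because e₁(f) ≥ 7α. The difference is at least 5η_i − 2κ, which proves (3).

**Step 2: the screens.** Suppose e_j(f) ≤ 4α. By Hoeffding's lemma, a probe X satisfies

$$E\,e^{(\alpha/2)(X-5\alpha)}\le e^{-\alpha^2/2+\alpha^2/2}=1 .$$

The maximal inequality for nonnegative supermartingales gives

$$\Pr[\text{level } j \text{ is cleared}]\le e^{-b_j/2}\le 1/4.\tag{4}$$

This applies to every low level, since θ_j + κ ≤ 4α for j ≥ 2.

Suppose instead that e_j(f) ≥ 6α. The running sum has drift at least α and is at most b_j/α + 2 when it stops. By Wald's identity,

$$E[\text{number of probes}]\le (b_j+2)/\alpha^2.\tag{5}$$

**Step 3: high vetoes are paid for by high repairs.** Assign each round a *rank*:

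- an audit that repairs pair i has rank i+1;
- a search vetoed by level j has rank j;
- every other round has rank 1.

Define

$$V=\sum_{\text{rounds}}2^{\text{rank}},\qquad W=\sum_{\text{repairs}}2^{i},\qquad U=\sum_{\text{repairs}}2^i\eta_i^2,$$

where i is the pair repaired. We claim that

$$EV\le 2R+6\,EW.\tag{6}$$

Rounds of rank 1 contribute at most 2R to V. An audit that repairs contributes twice as much to V as to W.

For a search that reaches the screens, condition on the blocks, the past, f and all the ê_j. The low levels split into maximal intervals of consecutive levels. Consider an interval beginning at level i+1, and let π be the probability that the search reaches it. A veto anywhere in this interval repairs pair i. By (4), the interval contributes at least (3/4)π2^i to the expectation of W.

A veto at level i+1+u of the interval requires the u earlier ones to be cleared, so it has probability at most π4⁻ᵘ. The interval therefore contributes at most

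$$\pi\sum_{u\ge0}4^{-u}\,2^{i+1+u}=4\pi\,2^i$$

to the expectation of V. The ratio of the two contributions is at most 16/3, which proves (6).

**Step 4: repairs are rare.** For a function H with |H| ≤ 1/2, write $\bar H$ for its population mean, and let

$$\Psi_j(H)=\frac1n\sum_{q\in S_j}\bigl(H(q)+H(q)^2\bigr)-\bar H .$$

Adding xg to H_j changes Ψ_j(H_j) by at most $x(e_j(g)-\bar g)+x^2$. Thus a repair of pair i changes Σ_j 2^jΨ_j(H_j) by at most

$$2^i\Bigl[\eta_i\bigl(e_i(g)-e_{i+1}(g)\bigr)+\tfrac32\eta_i^2\Bigr]\le-\tfrac32\,2^i\eta_i^2 .$$

Here $\bar g$ cancels, and the inequality is (3). The sum starts at zero, so the final functions H_j satisfy

$$\tfrac32\,U\le-\sum_j2^j\,\Psi_j(H_j).\tag{7}$$

We bound the right side by a description-length argument in the style of [BH15]. For |x| ≤ 1/2 we have $e^{-x-x^2}\le 1-x$. So for any H fixed independently of S_j,

$$E\,e^{-n\Psi_j(H)}\le\bigl((1-\bar H)\,e^{\bar H}\bigr)^n\le1.\tag{8}$$

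Fix j, and condition on all coins and on S₁, …, S_{j−1}. A *record* consists of a round number and an outcome. An outcome is "nothing", a move to one of d neighbors, or a repair of one of L−1 pairs with one of 2d functions. There are at most A = 2dLR records, and e^ℓ = 2A.

A list of records for distinct rounds defines a *replay*. In a listed round, the replay carries out the recorded outcome. In any other round, it follows the idealized code with levels j, …, L switched off: it skips their screens and all audit comparisons involving them. For j = 1, unlisted rounds do nothing. A replay never reads S_j, and it ends with a function H_j bounded by 1/2.

Levels are examined in increasing order. So from a given state, a round of rank less than j has the same outcome when levels j, …, L are switched off. By induction on rounds, the actual run is the replay of the list of its own rounds of rank at least j. Let N_j be the length of that list.

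There are at most A^N lists of length N. Summing (8) over all lists gives

$$E\exp\bigl(-n\Psi_j(H_j)-\ell N_j\bigr)\le\sum_{N\ge0}A^N(2A)^{-N}=2 .$$

By Jensen's inequality, E[−nΨ_j(H_j)] ≤ ℓ EN_j + ln 2.

Now Σ_j 2^jN_j ≤ 2V, Σ_j 2^j ≤ 1024R, and W ≤ U/κ². Combining these with (6) and (7),

$$\tfrac32\,n\,EU\le2\ell\,EV+1024R\le1028\,\ell R+\frac{12\ell}{\kappa^2}\,EU .$$

Since 12ℓ/κ² ≤ n/2, we get EU ≤ 1028ℓR/n ≤ γ²R/L⁷. By (2) and (6),

$$E[\text{number of repairs}]\le R/L^7,\qquad EW\le R/L^5,\qquad EV\le3R.\tag{9}$$

**Step 5: counting calls.** Call a round *calm* if, at its start, |e_{i+1}(f_s) − e_i(f_s)| ≤ 5η_i for all i < L and all s. By (2), any two levels then agree to within α/20 on every gain function.

An audit in a round that is not calm always makes a repair. Audits have probability L⁻⁴, so (9) gives

$$E[\text{number of rounds that are not calm}]\le R/L^3.\tag{10}$$

Since ln(1/β) = O(L), the expected costs are as follows.

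- Repairs take at most 4nR/L⁷ = O(Rℓ/α²) calls, and ℓ = O(d+L).
- The comparisons in one audit take O(dL²/κ²) = O(dL⁴/α²) calls. All audits therefore take O(Rd/α²).
- The first two steps of each search take O((d+L)/α²) calls.
- If a calm search reaches the screens, then e_j(f) ≥ 6α for all j, so no level is low. By (5), its screens take O(Σ_j b_j/α²) = O(L/α²) calls. An estimate ê_j is computed only after a screen has used all ⌈L/κ²⌉ probes, so these estimates multiply the cost by at most a constant.
- In any other search, the screens and estimates take O(L²/κ²) = O(L⁴/α²) calls. By (10), these total O(RL/α²).

So the expected total is at most K₁R(d+L)/α² for an absolute constant K₁. Set K₀ = 100K₁. By Markov's inequality, the abort limit is reached with probability at most 0.01.

**Step 6: all moves improve.** Let 𝓔 be the event that the following three statements hold.

(a) No round has rank L.

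(b) In every round, e_L(f_s) is within κ of E f_s for all s.

(c) Level L is never cleared while e_L(f) ≤ 4α.

By (9), statement (a) fails with probability at most 3R/2^L = 3/512.

When (a) holds, H_L stays zero and the run is the replay of the empty list for j = L. That replay is independent of S_L and meets at most Rd gain functions. By Hoeffding's inequality, the probability that (a) holds and (b) fails is at most 2Rd·exp(−nκ²/2) < 0.001.

By (4), statement (c) fails with probability at most Re⁻ᴸ ≤ 1/512. Hence Pr[𝓔] ≥ 0.99.

Before any move, level L is either cleared or found not to be low. On 𝓔, the move therefore has true gain at least θ_L − 2κ ≥ 3α. The moves then form an ascent, so by hypothesis there are at most R/300 of them. The expected number of moves is thus at most R/300 + R/100.

**Step 7: the stopping point.** Call a round *promising* if it is calm and max_s e₁(f_s) ≥ 11α. With conditional probability at least (1−L⁻⁴)·3/4 ≥ 1/2, a promising round is a search that selects an f with e₁(f) ≥ 10α. That f passes the 8α test and no level is low, so a move is made. The expected number of promising rounds is therefore at most 2(R/300 + R/100) < 0.03R.

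The index t* is uniform and independent of the run. Using (10), round t* is calm and not promising, except with probability at most 0.031. If 𝓔 also holds, every true gain at the start of that round is less than 11α + α/20 + κ < 12α.

Finally, the real procedure agrees with the idealized run up to round t* unless a replacement or an abort occurs. The total failure probability is at most 0.01 + 0.01 + 0.01 + 0.031 < 0.1. □

### A.3 Completing the proof

In this subsection, step numbers refer to Figure 1.

**Correctness.** The batch in Step 2 is independent of the proposed chain. By Hoeffding's inequality, all of the chain's at most R gains are estimated to within α, except with probability δ_r. Step 4 also errs with probability at most δ_r. These probabilities sum to δ over all epochs.

If neither step ever errs, each climb gains at least α = ε/16. At the returned element, every gain is at most 15α + α = ε. This proves Parts 1 and 2.

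**Termination.** Let r₀ ≥ 1 be the least integer with 2^{r₀} ≥ 100G/α, so that 2^{r₀} = O(k). Since G ≤ 1, the hypothesis of Lemma 2 holds in every epoch r ≥ r₀.

Suppose the conclusion of Lemma 2 holds in such an epoch and Steps 2–4 do not err. Then every proposed step is accepted, both later estimates are at most 13α, and THRIFT returns. So each such epoch, if reached, fails to be the last with probability at most 0.1 + 8⁻ʳ + 2δ_r ≤ 0.4. Epoch r₀+u is therefore reached with probability at most 0.4ᵘ, and THRIFT terminates with probability 1.

**Calls.** In epoch r we have L ≤ r+9, so Steps 1–3 take O(α⁻²2^r(d + r + ln(1/δ))) calls. Since 2·0.4 < 1, their expected total is O(α⁻²k(d + ln(k/δ))).

Step 4 takes O(α⁻²d(r + ln(1/δ))) calls. If Step 3 passes without error, all gains are at most 14α, and Step 4 returns unless it errs. So the probability that epoch r runs Step 4 without returning is at most 8⁻ʳ + δ_r ≤ 2⁻ʳ. These runs cost O(α⁻²d ln(1/δ)) in expectation.

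The last epoch has expected index at most r₀ + O(1), so its Step 4 costs O(α⁻²d(r₀ + ln(1/δ))) in expectation. Adding the three totals gives (1).

**Samples.** By Lemmas 1 and 2, epoch r draws O(α⁻²[r⁸(r + ln d) + ln(1/δ)]) samples. Summing with the same geometric tail, and using r₀ = O(ln k), gives O(α⁻² ln(dk/δ) ln⁹k). □

## B Proof of Theorem 2

Take λ = 1. In each instance below, a query is a table of independent bits, one for each element, and c(PE,q) is the bit for PE. Repeating a call reveals nothing, and every new call on PE is an independent coin with mean C[PE]. All means lie in [1/4, 3/4].

Write kl for the relative entropy between two coins. We use

$$\mathrm{kl}(x,y)\le\tfrac{16}3(x-y)^2\quad\text{for } y\in[\tfrac14,\tfrac34],\qquad\quad \mathrm{kl}(x,y)\ge x\ln\frac1y-\ln2 .$$

We also use the standard change of measure (see [KCG16, Lemma 1]). Let P and P′ be the laws of a run under utilities C and C′, and let N_PE count the calls on PE. By the chain rule and data processing, for any event B,

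$$\sum_{\mathrm{PE}}E_P[N_{\mathrm{PE}}]\;\mathrm{kl}\bigl(C[\mathrm{PE}],C'[\mathrm{PE}]\bigr)=\mathrm{KL}(P\,\|\,P')\ge\mathrm{kl}\bigl(P(B),P'(B)\bigr).\tag{11}$$

It suffices to force each term on a separate instance.

**The term d ln(1/δ).** This is the best-arm argument of [MT04]. Take d+1 elements 0, …, d, each a neighbor of all the others. Element 0 has utility 1/2 and the rest have utility 1/2 − 2ε. Then 0 is the only ε-local optimum, and ascents gain at most 2ε.

Raising element s ≥ 1 to 1/2 + 2ε makes s the only ε-local optimum. Apply (11) to the event that 0 is returned. It shows that Ω(ε⁻² ln(1/δ)) expected calls are made on s in the original instance. Now sum over s.

Put h = ⌊G/(16ε)⌋. If h < 3, then k = O(1) and this term already gives both parts. So assume h ≥ 3, in which case k = O(h).

**The term kd.** We hide a path, as is usual in lower bounds for local search [Ald83]. The elements are the words of length at most h over an alphabet of b = d−1 letters, and PE₁ is the empty word. The neighbors of a word are its parent and its children.

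Draw a word z of length h uniformly. Let p(w) be the length of the longest common prefix of w and z, and set

$$C[w]=\tfrac12+2\epsilon\bigl(2p(w)-|w|\bigr).$$

Ascents gain at most 4εh ≤ G. A proper prefix of z has a child better by 2ε, and a word that is not a prefix of z has a parent better by 2ε. So z is the only ε-local optimum.

Fix t with 0 ≤ t ≤ h−3. Say that a call on w is *deep* if p(w) ≥ t. Let M = ⌊b/(25600ε²)⌋, which is at least 1. Cut the run off after its M-th deep call, if there is one.

Let P be the joint law of z and this shortened run. Let P_t be the same law when p(w) is replaced by min(p(w),t) in the formula for C. Under P_t, the last h−t letters of z are independent of the first t letters and the shortened run. Hence, conditional on those, each deep call satisfies

$$\Pr[p(w)>t]\le\frac1b,\qquad E\,(p(w)-t)^2\le\sum_{s\ge1}(2s-1)\,b^{-s}\le\frac6b .$$

The two laws differ only on deep calls, where the means differ by 4ε(p(w)−t). By the chain rule,

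$$\mathrm{KL}(P_t\,\|\,P)\le M\cdot\tfrac{16}3\cdot16\epsilon^2\cdot\frac6b\le\frac1{50}.$$

By Pinsker's inequality, their total variation distance is at most 1/10.

Consider two events:

- B₁: the algorithm returns z after fewer than M deep calls. We have P_t(B₁) ≤ b^{−(h−t)} ≤ 1/8.
- B₂: more than 0.9M calls in the shortened run have p(w) > t. By Markov's inequality, P_t(B₂) ≤ 5/9.

So P(B₁ ∪ B₂) ≤ 1/8 + 5/9 + 1/10. The algorithm returns z with probability at least 7/8. Hence, with probability at least 0.09, it returns z and neither event occurs. It has then made at least 0.1M calls with p(w) exactly t.

These sets of calls are disjoint for different t. Averaged over z, the expected number of calls is therefore at least 0.009M(h−2) = Ω(kd/ε²), and some z attains this average. This completes Part 1.

**The term k ln(k/δ).** Take elements v₀, …, v_h, with PE₁ = v₀, and elements u_t⁺, u_t⁻ for 1 ≤ t ≤ h. The neighbors of v_{t−1} are u_t⁺ and u_t⁻. The only neighbor of each u_t^± is v_t. For a sign vector σ ∈ {±1}^h, set

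$$C[v_t]=\tfrac12+4\epsilon t,\qquad C[u_t^\pm]=C[v_{t-1}]\pm2\epsilon\sigma_t .$$

Ascents gain at most 4εh + 2ε ≤ G. The only ε-local optimum is v_h, and the only ascent from v₀ to v_h spells out σ. So a successful algorithm reports σ.

Let σᵗ be σ with its t-th sign reversed, and let y(σ,t) be the probability of reporting σ when the truth is σᵗ. For each true vector, the h reports that are wrong in exactly one sign have total probability at most δ. Thus y(σ,t) has average at most δ/h over all σ and t.

Let N_t count the calls on u_t⁺ and u_t⁻. By (11),

$$\tfrac{256}3\,\epsilon^2\,E_\sigma N_t\ge(1-\delta)\ln\frac1{y(\sigma,t)}-\ln2 .$$

By Jensen's inequality, the right side has average at least (1−δ) ln(h/δ) − ln 2 ≥ ½ ln(h/δ). Summing over t, some σ forces Ω(hε⁻² ln(h/δ)) expected calls. Together with Part 1, this proves Part 2. □
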